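# EFFICIENCY OF THE MONTE CARLO EXPECTATION MAXIMIZATION ON THINNED DATA, FOR HIDDEN FIELDS WITH A STRONGLY MIXING PRIOR

Claude

*Autonomous unpublished manuscript*

Convergence results for the Monte Carlo expectation maximization (MCEM) algorithm involve ergodicity constants that depend on the data. For a hidden Markov random field on $N$ sites, these constants can be exponential in a power of $N$. We show that this obstruction disappears when the observations along a thin grid are discarded. The hidden field is finite-valued, with a stationary, finite-range, strongly mixing prior. It is observed through a local channel whose unknown parameters, if any, enter through bounded statistics. After thinning, the posterior is strongly mixing for every data set, and a block Gibbs sampler satisfies a Rosenthal inequality uniformly in $N$. As the grid becomes sparse, the Fisher information lost per site tends to zero. Consequently, at every parameter with nonsingular limiting information, MCEM localized around a rough preliminary estimate attains the Cramér–Rao bound of the *unthinned* observations, at a simulation cost of $N(\log N)^{O(1)}$. The single-site Gibbs sampler suffices if the channel has bounded likelihood ratios. In an example without thinning, the worst-start bias of the E step remains of order at least $N^{-1/3}$ for $\exp(cN^{1/3})$ updates.

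*Key words and phrases.* Monte Carlo EM algorithm, Gibbs sampler, hidden Markov random field, strong spatial mixing, Fisher information.

## Introduction

The MCEM algorithm [Wei and Tanner (1990)] maximizes an incomplete data likelihood by alternating a simulation of the missing data with a complete data maximization. Fort and Moulines (2003) proved its convergence for curved exponential families when the simulation is done by a Markov chain. Their key assumption bounds the bias and the $L^p$ fluctuations of the ergodic averages, uniformly over compact sets of parameters. The observations are held fixed throughout their analysis.

In practice one needs more. With $N$ observations, the Monte Carlo error must be small compared with $N^{-1/2}$, and the question is how much simulation this takes. Sherman, Ho and Dalal (1999) let $N$ grow, under uniform ergodicity assumptions on the sampler. Nielsen (2000) treated independent observations with exact simulation. For spatial models, neither setting can be taken for granted. Conditioning on the data can create long-range order, even when the hidden variables are independent a priori [Rebeschini and van Handel (2015); Abbe, Massoulié, Montanari, Sly and Srivastava (2017)]. Local samplers then mix very slowly.

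The aim of this paper is to show that, for a large class of lattice models, *no assumption on the mixing of the posterior is needed*. We leave the hidden field intact, and declare the observations lying on a grid of spacing $b$ and width about $(\log b)^2$ to be missing. MCEM is then applied to the exact likelihood of the remaining data. For a finite-valued, strongly mixing prior and a local channel (assumptions M1 and M2 below), we prove three results.

1. The posterior given the thinned data is strongly mixing, whatever the data and however informative the channel. The assumption of Fort and Moulines then holds for a block Gibbs sampler, with constants free of $N$ (Theorems 1 and 2).
2. As $b\to\infty$, the normalized scores of the thinned and unthinned data become equal in $L^2$, at every parameter value (Theorem 4).
3. If the limiting information is nonsingular and a rough preliminary estimate is available, MCEM attains the Cramér–Rao bound of the unthinned data at nearly linear cost (Theorem 5).

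Thus the observations responsible for slow mixing can be removed at no first-order statistical cost.

Among earlier results on hidden Gibbs fields, Comets and Gidas (1992) proved consistency of the maximum likelihood estimator, and Younes (1989) studied its computation by stochastic gradient. Estimation from blocks appears in Rydén (1994). The closest statistical result is that of Lai and Lim (2015), who proved that block composite likelihood estimators are efficient under correlation decay assumptions. Here the decay is required of the prior only, and the conclusion concerns the output of a Markov chain algorithm and its cost. Theorem 1 is inspired by the weak coupling obtained after decimation on a large scale [Martinelli and Olivieri (1993)]. Theorem 4 rests on an approximate superadditivity of Fisher information; compare Carlen (1991). That the geometry of a lattice can remove computational barriers was shown by El Alaoui and Montanari (2021) for the recovery of the hidden variables.

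Section 1 describes the model and the algorithm. Section 2 deals with the simulation step and Section 3 with efficiency. Section 4 gives an example in which the unthinned E step fails. Sections 5–8 contain the proofs.

## 1. The MCEM algorithm on thinned data

### 1.1. Model assumptions

On $\mathbb Z^d$ we use the supremum norm. Set $\Lambda_n:=\{0,\dots,n-1\}^d$, $N:=n^d$ and $D:=\{0,\dots,R\}^d$, where $R\ge1$ is fixed. The hidden field $Z=(Z_t)_{t\in\mathbb Z^d}$ takes its values in a finite set $\mathcal X$. The data are $(Y_t)_{t\in\Lambda_n}$.

**M1.** (a) $\Theta\subset\mathbb R^l$ is bounded, open and convex, $\psi:\Theta\to\mathbb R^q$ has bounded continuous derivatives up to order three, and $u:\mathcal X^D\to\mathbb R^q$.

(b) Given $Z$, the $Y_t$ are independent, with probability densities
$$\kappa_\theta(y,Z_{t+D})=\kappa(y,Z_{t+D})\exp\langle v(y,Z_{t+D});\psi(\theta)\rangle ,$$
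where $\kappa\ge0$ and $v$ is bounded.

This covers every known local channel (take $v=0$), including noiseless ones. It also covers every finite-valued channel whose probabilities are smoothly parametrized and bounded away from zero.

For a finite set $U$ and a boundary condition $\tau$, the prior kernel is
$$\nu^\tau_{U,\theta}(z_U)\propto\exp\sum_{t:(t+D)\cap U\neq\varnothing}\langle u(z_{t+D});\psi(\theta)\rangle,\qquad z=\tau\text{ outside }U.$$
Let $\|\cdot\|_A$ denote the total variation distance between marginals on $A$. A family of kernels $\mu^\tau_U$ satisfies $\mathrm{SM}(\Gamma,\alpha)$ if
$$\|\mu_U^\tau-\mu_U^{\tau'}\|_A\le\Gamma\sum_{t\in A}e^{-\alpha|t-x|}\tag{1}$$
whenever $A\subseteq U$ and $\tau,\tau'$ differ only at a site $x\notin U$.

**M2.** There exist $\Gamma\ge1$ and $0<\alpha\le1$ such that the prior kernels satisfy $\mathrm{SM}(\Gamma,\alpha)$ for all $\theta\in\Theta$ and all finite $U$.

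This is the strong mixing condition of Dobrushin and Shlosman (1987). It implies that the prior has a unique, stationary Gibbs measure $\nu_\theta$. We write $\mathbb P_\theta$ for the law of $(Z,Y)$ when $Z\sim\nu_\theta$. The next assumption is used only for the single-site sampler.

**M3.** There exists $C$ such that $\kappa(y,z)\le C\kappa(y,z')$ for all $y,z,z'$.

The letters $C,c,a$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the model.

EXAMPLE (Blurred binary image). Let $Z$ be an Ising field whose external field and inverse temperature $\beta$ are unknown, with $0<\beta<\bar\beta<\beta_c$. Then M2 holds [Ding, Song and Sun (2023)]. Let $Y_t$ be a Poisson count whose intensity is a known positive function of $Z_{t+D}$. Then M1 holds, whatever the blur and the signal level. If the counts saturate at a finite value, M3 holds as well.

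### 1.2. Thinning

Let $b$ be a large integer, $r:=\lceil(\log b)^2\rceil$ and $b':=b-r-R$. For $j\in\mathbb Z^d$, define
$$T_j:=bj+\Lambda_b,\qquad B_j:=bj+\Lambda_{b-r},\qquad O_j:=bj+\Lambda_{b'}.$$
We call $T_j$ a *tile* and $B_j=O_j+D$ its *core*. A finite union of tiles is called *aligned*. We retain only the observations in
$$O:=\bigcup_{j:\,T_j\subseteq\Lambda_n}O_j .$$
The discarded fraction is at most $d\{(r+R)/b+b/n\}$.

Set $F_j(z_{B_j}):=\prod_{t\in O_j}\kappa_\theta(Y_t,z_{t+D})$ if $T_j\subseteq\Lambda_n$, and $F_j:=1$ otherwise. A data set is *feasible* if no $F_j$ vanishes identically, which holds almost surely. For aligned $U$, the posterior kernels are
$$\pi^\tau_{U,\theta}\propto\nu^\tau_{U,\theta}\prod_{j:\,T_j\subseteq U}F_j .\tag{2}$$
They are defined for every $\tau$.

Computations take place on the union $V$ of the tiles within distance $\sqrt n$ of $\Lambda_n$, with an arbitrary fixed boundary condition $\tau$. Write $\pi_\theta:=\pi^\tau_{V,\theta}$, $u_t:=u(z_{t+D})$, $v_t:=v(Y_t,z_{t+D})$ and
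$$S^0(z):=\frac1N\sum_{t:(t+D)\cap V\ne\varnothing}u_t,\qquad S(z):=S^0(z)+\frac1N\sum_{t\in O}v_t,\qquad \bar S(\theta):=\pi_\theta(S).$$
Let $e^{-N\phi(\theta)}$ be the normalizing constant of $\nu^\tau_{V,\theta}$, and $L(s;\theta):=\phi(\theta)+\langle s;\psi(\theta)\rangle$. The normalized log-likelihood of the retained data in the volume $V$ is
$$\ell(\theta):=\frac1N\log\sum_{z\in\mathcal X^V}e^{NL(S(z);\theta)}\prod_{t\in O}\kappa(Y_t,z_{t+D}).$$
This is an incomplete data problem in a curved exponential family.

### 1.3. The algorithm

We consider two samplers with invariant distribution $\pi_\theta$. In both cases $P_\theta$ is the kernel of one *sweep*.

*The block sampler.* Let $k:=b^{2d+1}$. A *box* is a cube made of $k^d$ tiles. An update chooses uniformly one of the $M$ boxes $Q$ that meet $V$, and redraws $z_{Q\cap V}$ from (2). A sweep consists of $M$ updates.

*The single-site sampler.* An update redraws a uniformly chosen site of $V$ from its conditional distribution. A sweep consists of $|V|$ updates.

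Let $\mathcal K\subset\Theta$ be compact and convex, and let $\theta_0\in\mathcal K$. Given $\theta_i$, the E step runs a chain $\{\Phi_j\}$ with kernel $P_{\theta_i}$ from any state, for instance the last state of the previous iteration. It returns
$$\tilde S:=\frac1m\sum_{j=m+1}^{2m}S(\Phi_j).$$
The M step is the usual one,
$$\theta_{i+1}\in\arg\max_{\theta\in\mathcal K}L(\tilde S;\theta).\tag{3}$$
When $\phi$ is intractable, (3) may be replaced by a gradient step in the manner of Younes (1989),
$$\theta_{i+1}:=\Pi_{\mathcal K}\big(\theta_i+\delta\,\nabla\psi(\theta_i)^{\top}(\tilde S-\tilde S^0)\big).\tag{4}$$
Here $\Pi_{\mathcal K}$ is the Euclidean projection, and $\tilde S^0$ is the average of $S^0$ obtained from the same sampler with all $F_j=1$.

## 2. Ergodicity of the simulation step

### 2.1. Mixing of the posterior

**THEOREM 1.** *Assume M1 and M2. There exist $b_0$ and $C$ such that, for all $b\ge b_0$, all $\theta\in\Theta$ and all nonnegative functions $F_j\not\equiv0$, the kernels (2) satisfy $\mathrm{SM}(Cb^d,1/b)$ on aligned sets.*

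The proof is in Section 5. The constants do not involve the $F_j$. Some mixing of the prior is necessary for such a statement, since $F_j\equiv1$ is allowed.

### 2.2. Monte Carlo approximation

We enlarge $b_0$ when needed. In this subsection, expectations refer to the simulation only.

**THEOREM 2.** *Assume M1, M2 and $b_0\le b\le n^{1/(2d+2)}$. The following bounds hold for all feasible data, all $\theta\in\Theta$ and all initial states $z$.*

(i) *For the block sampler, $|P_\theta^jS(z)-\bar S(\theta)|\le C2^{-j}$ for all $j$. Moreover, for $p\ge2$, $m\ge1$ and $0\le i\le m$,*
$$\Big\|\sum_{j=i+1}^{i+m}\{S(\Phi_j)-\bar S(\theta)\}\Big\|_{L^p}\le C2^{-i}+b^a\sqrt{pm/N}.$$

(ii) *Assume also M3, $b\le\log\log\log N$ and $m\ge(\log N)^{2d+2}$. For the single-site sampler and all large $n$,*
$$\mathbb E|\tilde S-\bar S(\theta)|\le CN^{-3/2}+\exp(b^a)(Nm)^{-1/2}.$$

*The same bounds hold for $S^0$ when all $F_j=1$.*

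The proof is in Section 6. With $i=0$, part (i) gives assumption M4 of Fort and Moulines (2003) for every $p$, uniformly in the sample size and the data.

A first consequence is a global bound. Let
$$\mathcal G(\theta):=\max_{\theta'\in\mathcal K}L(\bar S(\theta);\theta')-L(\bar S(\theta);\theta),$$
which vanishes exactly at the fixed points of EM on $\mathcal K$. Let $\varepsilon_n$ be the supremum of $\mathbb E|\tilde S-\bar S(\theta)|$ over the data, $\theta$ and $z$.

**COROLLARY 3.** *Under the assumptions of Theorem 2, for all feasible data and all $\theta_0\in\mathcal K$, the iterates (3) satisfy*
$$\frac1K\sum_{i<K}\mathbb E\,\mathcal G(\theta_i)\le C(K^{-1}+\varepsilon_n).$$

PROOF. The EM inequality gives
$$\ell(\theta_{i+1})-\ell(\theta_i)\ge L(\bar S(\theta_i);\theta_{i+1})-L(\bar S(\theta_i);\theta_i)\ge\mathcal G(\theta_i)-C|\tilde S-\bar S(\theta_i)|.$$
Sum over $i$, and note that $|\nabla\ell|\le C$ on the bounded convex set $\Theta$. □

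## 3. Statistical efficiency

### 3.1. The information lost by thinning

For a finite set $A$, let $\dot\ell_A$ be the score of $Y_A$ under the stationary law $\mathbb P_\theta$. Define
$$\Delta_n:=N^{-1/2}\dot\ell_{\Lambda_n},\qquad\Delta_{n,b}:=N^{-1/2}\dot\ell_O,$$
and let $I_n(\theta)$ and $I_{n,b}(\theta)$ be their covariance matrices. The Cramér–Rao bound for the unthinned data is $N^{-1}I_n(\theta)^{-1}$.

It is not obvious that $I_{n,b}$ is close to $I_n$. When the posterior has long-range order, a few observations can change the conditional law of the whole field.

**THEOREM 4.** *Assume M1 and M2. For every $\theta\in\Theta$:*

(i) *$I(\theta):=\lim_nI_n(\theta)$ exists, and $\Delta_n$ converges in law to $\mathcal N(0,I(\theta))$ under $\mathbb P_\theta$;*

(ii) *$\mathbb E_\theta|\Delta_n-\Delta_{n,b}|^2\to0$ as $b\to\infty$ and $n/b\to\infty$.*

### 3.2. Efficiency of the algorithm

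We can now state the main result.

**THEOREM 5.** *Assume M1 and M2. There exist $a,\delta_0>0$ such that, for every $0<\delta\le\delta_0$ and every $\theta^\star\in\Theta$ with $I(\theta^\star)$ nonsingular, the following holds for some $b_1$. Choose*
$$b_1\le b_n\le\log\log\log N,\qquad N^{-1/4}\le\rho_n\le b_n^{-a},$$
$$m=\lceil(\log N)^{2d+2}\rceil,\qquad K=\lceil(\log N)^2\rceil .$$
*Let $\theta_0$ be a statistic with $\mathbb P_{\theta^\star}(|\theta_0-\theta^\star|\le\rho_n/2)\to1$, and let $\mathcal K$ be the closed ball with center $\theta_0$ and radius $\rho_n$. Run $K$ iterations of (3) or (4), with the block sampler or, under M3, with the single-site sampler. Then, under $\mathbb P_{\theta^\star}$:*

(i) *$\sqrt N(\theta_K-\theta^\star)=I_{n,b_n}(\theta^\star)^{-1}\Delta_{n,b_n}+o_P(1)$.*

(ii) *If $b_n\to\infty$, then*
$$\sqrt N(\theta_K-\theta^\star)=I(\theta^\star)^{-1}\Delta_n+o_P(1)\ \Longrightarrow\ \mathcal N\big(0,I(\theta^\star)^{-1}\big).$$

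(iii) *The simulations use $O(N(\log N)^{2d+5})$ arithmetic operations, random numbers and evaluations of $u,v,\kappa,\psi,\nabla\psi$. With (4), this bounds the cost of the whole iteration.*

Theorems 4 and 5 are proved in Section 7. When $b_n\to\infty$, the radius $\rho_n=1/\log\log N$ is admissible for every model, so very little is asked of $\theta_0$. When $b$ is fixed, the radius may be fixed too. The loss of efficiency is then arbitrarily small for large $b$, by Theorem 4.

EXAMPLE [Blurred binary image (continued)]. The posterior is a spin system with data-dependent interactions of arbitrary strength. Wherever $I$ is nonsingular, Theorem 5 shows that (4) upgrades a rough estimate of the two Ising parameters to an efficient one in nearly linear time. No partition function is evaluated.

REMARK (Scope). Theorem 5 is local, and efficiency means attainment of the limiting Cramér–Rao bound. We make no claim about the maximizer of the unthinned likelihood. Theorem 4 gives no rate in $b$, and our bounds on the cost grow quickly with $b$. Continuous latent fields and priors with phase coexistence are not covered.

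## 4. An application to a layered synchronization model

We now show that thinning cannot be omitted from Theorem 2. Let $d=3$, $Z_t=(X_t,X_t')\in\{-1,1\}^2$ and $\Theta=(-1,1)$. The prior has $\psi(\theta)=\theta$ and
$$u_t=X_tX_{t+e_3}+X'_tX'_{t+e_3}.$$
It consists of independent Ising chains, so M2 holds. We observe
$$Y_t=(X_tX_{t+e_1}\xi_{t,1},\ X_tX_{t+e_2}\xi_{t,2},\ X'_t\xi_{t,3}),$$
where the $\xi_{t,i}$ are independent signs, equal to $-1$ with a known probability $0<\eta<1/2$. Then M1 and M3 hold.

At $\theta=0$ the prior is a product measure. The score of the third components is $(1-2\eta)^2\sum Y_{t,3}Y_{t+e_3,3}$, so $I(0)\ge(1-2\eta)^4$. Hence Theorem 5 applies with either sampler.

**PROPOSITION 6.** *There exist $\eta,c>0$ such that the following holds for large $n$. Generate the data with $\theta=0$ and retain all of them. At $\theta=0$, run any Gibbs sampler that updates sets of diameter at most $n/4$, chosen independently of the data and of the state. Let $\tilde S$ be the average of $S$ over any fixed nonempty set of times among the first $\exp(cN^{1/3})$ updates. Then*
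$$\mathbb E_0\max_z\big|\mathbb E[\tilde S\mid Y,\ \text{start at }z]-\bar S(0)\big|\ge cN^{-1/3}.$$

The proof is in Section 8. This bias is much larger than the statistical error $N^{-1/2}$. After thinning, the same quantity is at most $C2^{-m}$ for the block sampler.

## 5. Proof of Theorem 1

We omit $\theta$ from the notation. The first lemma is standard.

**LEMMA 7.** *Let $\mu$ be the prior kernels on finite sets, or the posterior kernels on aligned sets. Suppose that they satisfy $\mathrm{SM}(\Gamma,\alpha)$ with $\Gamma\ge1\ge\alpha$. Let $B\subseteq U$ be sets of the corresponding class, and let $z_B$ have positive probability.*

(a) *If $f$ depends only on $z_A$, then*
$$|\mu_U^\tau(f\mid z_B)-\mu^\tau_U(f)|\le2\Gamma\|f\|_\infty\sum_{t\in A}\sum_{y\in B}e^{-\alpha|t-y|}.$$

(b) *If $\tau$ and $\tau'$ differ only at $x\notin U$, then*
$$\big|\log\mu_U^{\tau'}(z_B)-\log\mu_U^\tau(z_B)\big|\le C\Gamma\sum_{y\in B}e^{-\alpha|x-y|}.$$

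PROOF. Part (a) is trivial if $A$ meets $B$. Otherwise, the conditional law is $\mu_{U\setminus B}$ with boundary condition $(\tau,z_B)$. Change $z_B$ one site at a time, apply (1), and average.

For (b), write $\mu_U^{\tau'}=w\,\mu_U^\tau/\mu_U^\tau(w)$. The factor $w$ comes only from the prior interactions that contain $x$. Hence $C^{-1}\le w\le C$, and $w$ depends only on sites within distance $R$ of $x$. The ratio of the two marginals is $\mu_U^\tau(w\mid z_B)/\mu_U^\tau(w)$, and (a) applies. □

PROOF OF THEOREM 1. Fix an aligned $U$ and two boundary conditions $\tau,\tau'$ that differ only at $x$. We first couple the core variables $\zeta_j:=z_{B_j}$, $T_j\subseteq U$.

Given the other cores, the posterior law of $\zeta_j$ is proportional to $F_j$ times its prior conditional law. Suppose that the logarithms of two probability vectors differ by at most $\epsilon$. After multiplication by the same $F_j\ge0$ and normalization, they are within $2\epsilon$ in total variation. This is why the size of $F_j$ plays no role.

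The cores $B_i$ and $B_j$ are at distance at least $r|i-j|$. Apply Lemma 7(b) to the prior on $U\setminus\bigcup_{i\ne j}B_i$. A change of $\zeta_i$, respectively of $\tau_x$, moves the posterior conditional law of $\zeta_j$ in total variation by at most
$$c_{ji}:=Cb^{2d}e^{-\alpha r|i-j|},\qquad\text{respectively}\qquad \beta_j:=Cb^de^{-\alpha\,\mathrm{dist}(x,B_j)}.$$
Since $r\ge(\log b)^2$, for large $b$ we have $\sum_{i\ne j}c_{ji}e^{|i-j|}\le1/2$.

We now use the comparison argument of Dobrushin (1970). Consider the map on couplings of the two laws of $\zeta$ that picks $j$ uniformly and redraws $(\zeta_j,\zeta_j')$ from an optimal coupling of the conditional laws. It is affine on a compact convex set, so it has a fixed point. For this coupling, $p_j:=P(\zeta_j\ne\zeta_j')$ satisfies
$$p_j\le\beta_j+\sum_{i\ne j}c_{ji}p_i .$$
Set $w_j:=\exp(\mathrm{dist}(x,B_j)/b)$, so that $w_j\le e^{|i-j|}w_i$. For $b\ge2/\alpha$ we get
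$$\max_j p_jw_j\le2\max_j\beta_jw_j\le Cb^d.$$
Thus every core site $y$ satisfies $P(z_y\ne z_y')\le Cb^de^{-|x-y|/b}$.

Given all the cores, the remaining sites follow a prior kernel. By M2, their contribution to $\|\pi_U^\tau-\pi_U^{\tau'}\|_A$ is at most
$$\Gamma\sum_{t\in A}\Big(e^{-\alpha|t-x|}+Cb^d\sum_ye^{-\alpha|t-y|}e^{-|x-y|/b}\Big)\le Cb^d\sum_{t\in A}e^{-|t-x|/b}.$$
Adding the disagreement probabilities of the core sites in $A$ concludes the proof. □

## 6. Proof of Theorem 2

Lipschitz constants $\mathrm{Lip}(f)$ and the Wasserstein distance $\mathcal W$ refer to the Hamming distance. We write $\mathrm{Var}_A$ and $\mathrm{Ent}_A$ for the variance and the entropy conditional on the sites outside $A$. The passage from spatial mixing to contraction follows Dyer, Sinclair, Vigoda and Weitz (2004).

**LEMMA 8.** *Let $b\ge b_0$. Consider the block sampler for $\pi=\pi_U^\tau$, where $U$ is aligned and meets $M$ boxes.*

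(a) *One update contracts $\mathcal W$ by the factor $1-k^d/(2M)$.*

(b) *$\mathrm{Var}_\pi f\le2k^{-d}\sum_Q\pi(\mathrm{Var}_{Q\cap U}f)\le b^aM\,\mathrm{Lip}(f)^2$.*

(c) *Replacing one $F_j$ by another function moves $\pi$ by at most $2(kb)^d$ in $\mathcal W$.*

PROOF. (a) It suffices to couple two configurations that differ at one site $x$. The $k^d$ boxes containing $x$ remove the disagreement. At most $Ck^{d-1}$ other boxes lie within distance $R$ of $x$, and the remaining boxes create no disagreement.

For a box of the second kind, couple optimally the sites at distance more than $b^2$ from $x$. By Theorem 1, the expected number of new disagreements is at most
$$(2b^2+1)^d+Cb^d(kb)^{2d}e^{-b}\le Cb^{2d}.$$
Since $k=b^{2d+1}$, we have $Ck^{d-1}b^{2d}\le k^d/2$ for large $b$. This proves (a).

(b) The update is reversible on the support of $\pi$. Applying (a) to its eigenfunctions shows that its spectral gap is at least $k^d/(2M)$. This is the first inequality. The second follows from $\mathrm{Var}_{Q\cap U}f\le(kb)^{2d}\mathrm{Lip}(f)^2$.

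(c) The two update kernels differ only when the chosen box contains $T_j$. Hence the distance $\mathcal W$ between the two invariant laws satisfies
$$\mathcal W\le\big(1-k^d/(2M)\big)\mathcal W+(k^d/M)(kb)^d.\qquad\square$$

PROOF OF THEOREM 2(i). Since $kb\le n$, we have $M\le CN$ and $|V|\le CN$. Also $\mathrm{Lip}(S)\le C/N$. By Lemma 8(a), a sweep at least halves Lipschitz constants. This gives the bound on the bias.

Decompose the sum, minus its expectation, into martingale increments along the at most $2mM$ updates. After any update, the conditional expectation of the remaining terms is a function of the current state with Lipschitz constant at most $2\,\mathrm{Lip}(S)$. An update changes at most $(kb)^d$ sites. Each increment is therefore bounded by $C(kb)^d/N$, and Azuma's inequality gives the result. □

PROOF OF THEOREM 2(ii). Let $C_b$ denote constants bounded by $\exp(b^a)$. Under M3, the conditional law in a box has a density between $C_b^{-1}$ and $C_b$ with respect to the uniform law. The Efron–Stein inequality in each box and Lemma 8(b) give, for every aligned $U$ and every boundary condition,
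$$\mathrm{Var}_{\pi_U^\tau}f\le C_b\sum_{x\in U}\pi_U^\tau(\mathrm{Var}_xf).\tag{5}$$

A probability on a finite set with smallest atom $\pi_*$ satisfies
$$\mathrm{Ent}f\le\frac{\log(1/\pi_*-1)}{1-2\pi_*}\,\mathrm{Var}\sqrt f$$
[Diaconis and Saloff-Coste (1996), Appendix]. Here $\pi_*\ge e^{-C|U|}$. Since $\mathrm{Var}_x\sqrt f\le\mathrm{Ent}_xf$, (5) yields
$$\mathrm{Ent}_{\pi_U^\tau}f\le C_b|U|\sum_{x\in U}\pi_U^\tau(\mathrm{Ent}_xf).\tag{6}$$

Next we use an additive form of the quasi-factorization of Cesi (2001). Let $w:=\lceil(\log N)^2\rceil$. Suppose that $U=U_1\cup U_2\subseteq V$, where $U_1,U_2$ are aligned and $U\setminus U_1$, $U\setminus U_2$ are at distance at least $wb$. Let $f$ be a density with respect to $\pi=\pi_U^\tau$, and let $f_i$ be its conditional expectation given $z_{U\setminus U_i}$. By Jensen's inequality,
$$\mathrm{Ent}_\pi f-\pi(\mathrm{Ent}_{U_1}f)-\pi(\mathrm{Ent}_{U_2}f)=\pi\Big(f\log\frac{f_1f_2}f\Big)\le\log\pi(f_1f_2)\le Cb^dN^2e^{-w}.$$
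The last step is Lemma 7(b) with Theorem 1, applied to the law of $z_{U\setminus U_2}$ given $z_{U\setminus U_1}$.

Cover each coordinate range of $V$ by the intervals $[iwb,(i+2)wb)$. Split these off one at a time, coordinate after coordinate, averaging over boundary conditions. After at most $CN$ splits, we obtain aligned rectangles of side at most $2wb$ that cover each site at most $2^d$ times. Applying (6) in each rectangle gives, for large $n$ and every density $f$ with respect to $\pi_\theta$,
$$\mathrm{Ent}_{\pi_\theta}f\le C_bw^d\sum_{x\in V}\pi_\theta(\mathrm{Ent}_xf)+N^{-3}.$$

By convexity, one update decreases the relative entropy by at least $|V|^{-1}\sum_x\pi_\theta(\mathrm{Ent}_xf)$. The initial relative entropy is at most $CN$. Since $C_b=(\log N)^{o(1)}$, after $m$ sweeps it is at most
$$CN\exp\{-m/(C_bw^d)\}+N^{-3}\le2N^{-3}.$$
By Pinsker's inequality, the rest of the run is within $N^{-3/2}$ of a stationary run in total variation. For a stationary run, (5) gives $\mathrm{Var}_{\pi_\theta}S\le C_b/N$ and a spectral gap of at least $C_b^{-1}$ per sweep. Hence $\mathrm{Var}\,\tilde S\le C_b/(Nm)$. As $S$ is bounded, the result follows. □

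## 7. Proofs of Theorems 4 and 5

### 7.1. The score

Let $\mathbb P^V_\theta$ be the law of $(Z,Y_O)$ when $Z\sim\nu^\tau_{V,\theta}$.

**LEMMA 9.** (a) *For finite $A$, the log-likelihood of $Y_A$ is continuously differentiable, and*
$$\dot\ell_A=\nabla\psi^{\top}\Big(\sum_{t\in\mathbb Z^d}\{\mathbb E_\theta[u_t\mid Y_A]-\mathbb E_\theta u_t\}+\sum_{t\in A}\mathbb E_\theta[v_t\mid Y_A]\Big).\tag{7}$$
*Moreover, $|\dot\ell_A|\le C|A|$ and $\mathbb E_\theta|\Delta_n|^2\le C$. If $A\subseteq A'$, then $\mathbb E_\theta[\dot\ell_{A'}\mid Y_A]=\dot\ell_A$.*

(b) *The laws of $Y_O$ under $\mathbb P_\theta$ and $\mathbb P_\theta^V$ are within $Ce^{-c\sqrt n}$ in total variation. For all feasible data, $|N\nabla\ell(\theta)-\dot\ell_O|\le Ce^{-c\sqrt n}$.*

PROOF. In a finite volume, (7) is Fisher's identity. The data $Y_A$ depend on $Z$ only through $Z_{A+D}$. By Lemma 7(a), the term of index $t$ in the first sum is therefore bounded by
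$$C\sum_{x\in A+D}e^{-\alpha|t-x|},\tag{8}$$
uniformly in the volume and in $\theta$. By M2, for fixed data, each term converges uniformly in $\theta$ as the volume grows. This proves (7) and $|\dot\ell_A|\le C|A|$.

The vectors $\nabla\psi^{\top}v_t$ are the scores of the channel. Given $Z$, they are independent and centered. This gives the projection property.

For $A=\Lambda_n$, the terms with $\mathrm{dist}(t,\Lambda_n)>n$ contribute $O(1)$, by (8). The other terms form the conditional expectation of a centered sum, whose variance is $O(N)$ by Lemma 7(a). This proves (a).

For (b), let $A'$ be the set of sites within distance $\sqrt n/2$ of $\Lambda_n$. By Lemma 7(b), the two prior laws of $Z_{A'}$ have a log-ratio bounded by $Ce^{-c\sqrt n}$. The same is then true of the laws of $Y_O$, and of the conditional laws of $Z_{A'}$ given $Y_O$. Compare the two versions of (7) term by term when $t+D\subseteq A'$, and use (8) for the other terms. □

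### 7.2. Proof of Theorem 4

Set
$$W:=N^{-1/2}\sum_{j:\,T_j\subseteq\Lambda_n}\dot\ell_{O_j},\qquad\omega:=|O|/N .$$
Stationarity and the projection property give $\mathbb E_\theta[\Delta_nW^{\top}]=\omega I_{b'}$.

Given $Z$, the block scores are independent, and the conditional mean of $\dot\ell_{O_j}$ is a function of $Z_{B_j}$ bounded by $Cb^d$. By Lemma 7(a) for the prior, the covariance of two distinct block scores is $O(b^{4d}e^{-\alpha r|i-j|})$. Hence $\mathbb E_\theta[WW^{\top}]=\omega I_{b'}+\mathcal E$, where $\|\mathcal E\|\le Cb^{4d}e^{-\alpha r}\to0$ as $b\to\infty$. Therefore
$$0\preceq\mathbb E_\theta[(\Delta_n-W)(\Delta_n-W)^{\top}]=I_n-\omega I_{b'}+\mathcal E.\tag{9}$$

Let $n\to\infty$ and then $b\to\infty$. The side $b'$ runs through all large integers, because it tends to infinity and increases by at most one at each step. We obtain
$$\liminf_nx^{\top}I_nx\ge\limsup_nx^{\top}I_nx\qquad\text{for all }x\in\mathbb R^l.$$
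Since $I_n$ is bounded, it converges.

It now follows from (9) that $\mathbb E_\theta|\Delta_n-W|^2\to0$ as $b\to\infty$ and $n/b\to\infty$. But $W$ is a function of $Y_O$, and $\Delta_{n,b}=\mathbb E_\theta[\Delta_n\mid Y_O]$ is the best approximation of $\Delta_n$ in $L^2$ by such a function. This proves (ii).

For the central limit theorem, take $b=\lfloor n^{1/4}\rfloor$. By Lemma 7(a), the joint law of the $Y_{O_j}$ is within $CN^2e^{-\alpha r}\to0$ of the product of its marginals. Under the product law, $W$ is a sum of independent centered vectors bounded by $CN^{-1/4}$, and its covariance tends to $I$. Lindeberg's theorem applies, and $\Delta_n-W\to0$ in $L^2$. □

### 7.3. Proof of Theorem 5

**LEMMA 10.** *Let $b_0\le b\le\log\log\log N$.*

(a) *For some $a_0$, all feasible data and all $\theta\in\Theta$,*
$$\|\nabla^2\phi\|\le C,\qquad\|\nabla^3\phi\|+\|\nabla^3\ell\|+\|\nabla\bar S\|\le b^{a_0}.$$

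(b) *Under $\mathbb P_\theta$, $\nabla^2\ell(\theta)+I_{n,b}(\theta)\to0$ in probability.*

PROOF. (a) These derivatives are bounded linear combinations of cumulants of order at most three, divided by $N$. The cumulants are those of $NS^0$ under the prior and of $NS$ under the posterior. Each of these variables is a sum of at most $CN$ bounded terms, the term of index $t$ depending only on $z_{t+D}$. Lemma 7(a) for the prior gives $\|\nabla^2\phi\|\le C$.

A joint cumulant of two or three terms is the covariance of any one of them with the product of the others, centered. One of the indices is at distance at least $h/2$ from the others, where $h$ is the diameter of the set of indices. Condition on the tiles that support the other terms. By Theorem 1 and Lemma 7(a), the cumulant is at most $Cb^{2d}e^{-h/(2b)}$. Summation gives (a).

(b) Work first under $\mathbb P^V_\theta$, and fix $\theta'\in\Theta$. By Lemma 8(c), changing the data in one set $O_j$ changes $\nabla\ell(\theta')$ by at most $b^a/N$. The Efron–Stein inequality bounds its conditional variance given $Z$ by $b^a/N$.

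One site of $Z$ affects the law of at most one $Y_{O_j}$. The conditional mean of $\nabla\ell(\theta')$ is thus $b^a/N$-Lipschitz in $Z$. Lemma 8(b) with $F_j\equiv1$ now gives $\mathrm{Var}\,\nabla\ell(\theta')\le b^a/N$.

For a unit vector $e$ and $h=N^{-1/4}$, part (a) gives
$$\nabla^2\ell(\theta)e=h^{-1}\{\nabla\ell(\theta+he)-\nabla\ell(\theta)\}+O(b^{a_0}h).$$
So $\nabla^2\ell(\theta)$ is within $b^aN^{-1/4}$ of its mean in $L^2$. By the information identity, this mean is $-N\,\mathbb E^V_\theta[\nabla\ell\,\nabla\ell^{\top}]$, which equals $-I_{n,b}(\theta)+o(1)$ by Lemma 9. Finally, Lemma 9(b) transfers the convergence to $\mathbb P_\theta$. □

We now prove Theorem 5, with $a=a_0+1$. Let $2\lambda$ be the smallest eigenvalue of $I(\theta^\star)$, and write $b=b_n$. By Theorem 4, $I_{n,b}(\theta^\star)\succeq(3\lambda/2)\mathrm{Id}$ when $b_1$ and $n$ are large. Set
$$H:=-\nabla^2\ell(\theta^\star),\qquad J:=-\nabla^2_\theta L(\bar S(\theta^\star);\theta^\star).$$
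Then $J-H=N\,\nabla\psi^{\top}\mathrm{Cov}_{\pi_{\theta^\star}}(S)\nabla\psi\succeq0$. By Lemma 10(a), $J\preceq C_0\mathrm{Id}$, where $C_0$ depends only on the model. We take $\delta_0:=1/C_0$.

By Lemmas 9 and 10, the event
$$\Omega_n:=\{|\theta_0-\theta^\star|\le\rho_n/2,\ H\succeq\lambda\,\mathrm{Id},\ |\nabla\ell(\theta^\star)|\le N^{-1/3}\}$$
has probability tending to one. We work on $\Omega_n$. For large $b_1$ we have $\mathcal K\subset\Theta$, and Lemma 10(a) gives, for $\theta,\theta'\in\mathcal K$,
$$\|\nabla^2\ell(\theta)+H\|+\|\nabla^2_\theta L(\bar S(\theta);\theta')+J\|\le C/b.\tag{10}$$

*The maximizer.* By (10), $\ell$ is $\lambda/2$-strongly concave on $\mathcal K$ when $b_1$ is large. Its maximizer $\hat\theta$ on $\mathcal K$ satisfies $|\hat\theta-\theta^\star|\le2N^{-1/3}/\lambda$, so it is an interior point for large $n$. A Taylor expansion gives
$$0=\nabla\ell(\theta^\star)-H(\hat\theta-\theta^\star)+O(b^{a_0}N^{-2/3}).$$
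By Lemmas 9(b) and 10(b),
$$\sqrt N(\hat\theta-\theta^\star)=I_{n,b}(\theta^\star)^{-1}\Delta_{n,b}+o_P(1).\tag{11}$$

*The iterates.* Let $x_i:=\theta_i-\hat\theta$, and let $e_i:=\tilde S-\bar S(\theta_i)$ be the error of the E step at $\theta_i$. Fisher's identity reads $\nabla_\theta L(\bar S(\theta_i);\theta_i)=\nabla\ell(\theta_i)$. Together with (10), it gives
$$\nabla_\theta L(\tilde S;\theta_{i+1})=(J-H)x_i-Jx_{i+1}+\epsilon_i,\qquad|\epsilon_i|\le\frac Cb(|x_i|+|x_{i+1}|)+C|e_i|.$$
The first-order condition for (3) on the convex set $\mathcal K$ implies
$$\langle(J-H)x_i-Jx_{i+1}+\epsilon_i;\,x_{i+1}\rangle\ge0.\tag{12}$$
For (4), the characterization of the projection gives (12) with $J$ replaced by $\delta^{-1}\mathrm{Id}\succeq H$. In that case $e_i$ also includes the error of $\tilde S^0$.

Let $|x|_J^2:=\langle Jx;x\rangle$. Since $\lambda\,\mathrm{Id}\preceq H\preceq J$, inequality (12) yields
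$$|x_{i+1}|_J\le(1-\lambda/\|J\|)\,|x_i|_J+\lambda^{-1/2}|\epsilon_i|.$$
For large $b_1$, it follows that
$$|x_{i+1}|_J\le\gamma|x_i|_J+C'|e_i|,$$
where $\gamma<1$ and $C'$ depend only on the model, $\lambda$ and $\delta$.

With our choice of $m$, Theorem 2 gives $\mathbb E[|e_i|\mid Y,\theta_0]=o(N^{-1/2})$, uniformly in $i$ and in the data. Since $\gamma^K=o(N^{-1/2})$, we conclude that $\sqrt N(\theta_K-\hat\theta)\to0$ in probability. With (11), this proves (i). Part (ii) follows from Theorem 4.

*The cost.* The algorithm performs $O(KmN)$ updates. Each can be carried out by enumeration in at most $\exp(C(kb)^d)=(\log N)^{o(1)}$ operations. This proves (iii). □

## 8. Proof of Proposition 6

The proof combines the gauge symmetry of Nishimori (1981) with a Peierls argument. Let $X^\star$ be the first component of the true field. Start the chain at the true configuration, and let $X(s)$ be its first component after $s$ updates. The true configuration is a sample from the posterior, so $(X(s),Y)$ has the same law as $(X^\star,Y)$.

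Set $\sigma_t(s):=X_t(s)X_t^\star$. This process starts from $+1$, and its transition probabilities depend only on $\xi$. Hence $(\sigma,\xi)$ is independent of $X^\star$.

*Step 1: each layer keeps its sign.* Consider a horizontal layer of $\Lambda_n$, which is an $n\times n$ square. Call an edge *broken* at time $s$ if $\sigma(s)$ differs at its endpoints. The observation on such an edge disagrees with $X^\star$ or with $X(s)$. For each of these two fields, the disagreements are independent and have probability $\eta$. Thus $h$ given edges are all broken with probability at most $2(4\eta)^{h/2}$.

There are at most $Cn^23^h$ self-avoiding dual paths of length $h$ in a layer. For small $\eta$ and $c$, the following event therefore has probability tending to one: up to time $e^{cn}$, no layer contains a dual path of $\lceil n/8\rceil$ broken edges.

On this event, planar duality shows that every strip of $\lfloor n/4\rfloor$ rows or columns is crossed lengthwise by a path of constant sign. Horizontal and vertical crossings intersect, so all crossings of a layer have the same sign. Each update misses the top strip or the bottom strip. This common sign therefore remains $+1$.

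If moreover $\sigma_t(s)=-1$, then a minimal cut of $h\le\lceil n/8\rceil$ broken edges separates $t$ from a crossing. This cut is a dual circuit, or a dual path with both ends on the boundary. One of its sides has diameter at most $h$. That side cannot contain the crossing, so it contains $t$. At most $Ch^23^h$ such cuts lie within distance $h$ of $t$. For small $\eta$, large $n$, $t\in\Lambda_n$ and $s\le e^{cn}$, we obtain
$$\mathbb P(\sigma_t(s)=-1)\le o(1)+\sum_{h\ge1}Ch^23^h(4\eta)^{h/2}\le1/8.\tag{13}$$

*Step 2: the contribution of two adjacent layers.* Let $w_t$ be the conditional expectation, given $\xi$, of the time average of $\sigma_t\sigma_{t+e_3}$. By (13), $\mathbb Ew_t\ge1/2$ when $t$ and $t+e_3$ are in $\Lambda_n$. For $0\le i\le n-2$, the $X$-terms between layers $i$ and $i+1$ contribute
$$\beta_i:=\frac1N\sum_{t\in V:\,t_3=i}X^\star_tX^\star_{t+e_3}w_t$$
to the conditional mean of $\tilde S$. The products $X^\star_tX^\star_{t+e_3}$ in this sum are independent uniform signs, independent of the $w_t$. The Khintchine and Cauchy–Schwarz inequalities give
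$$\mathbb E|\beta_i|\ge\frac cN\,\mathbb E\Big(\sum_{t\in\Lambda_n:\,t_3=i}w_t^2\Big)^{1/2}\ge\frac{cn}{2N}.$$

*Step 3: the choice of the initial state.* At $\theta=0$, reversing the signs of $X$ in a whole layer of $V$ commutes with the dynamics. By such reversals of the initial state in layers $0,\dots,n-1$, we can make all the $\beta_i$ nonnegative, or all nonpositive.

In both cases, reverse the other layers of $V$ independently with probability $1/2$. The remaining $X$-terms then average to zero, and the $X'$-terms are unchanged. The two resulting means of $\tilde S$ differ by $2\sum_i|\beta_i|$. Some initial state therefore has a bias of at least $\sum_i|\beta_i|$. By Step 2, the expectation of this sum is at least $cn^2/N=cN^{-1/3}$. □

## REFERENCES

ABBE, E., MASSOULIÉ, L., MONTANARI, A., SLY, A. and SRIVASTAVA, N. (2017). Group synchronization on grids. arXiv:1706.08561.

CARLEN, E. A. (1991). Superadditivity of Fisher's information and logarithmic Sobolev inequalities. *J. Funct. Anal.* **101** 194–211.

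CESI, F. (2001). Quasi-factorization of the entropy and logarithmic Sobolev inequalities for Gibbs random fields. *Probab. Theory Related Fields* **120** 569–584.

COMETS, F. and GIDAS, B. (1992). Parameter estimation for Gibbs distributions from partially observed data. *Ann. Appl. Probab.* **2** 142–170.

DIACONIS, P. and SALOFF-COSTE, L. (1996). Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.* **6** 695–750.

DING, J., SONG, J. and SUN, R. (2023). A new correlation inequality for Ising models with external fields. *Probab. Theory Related Fields* **186** 477–492.

DOBRUSHIN, R. L. (1970). Prescribing a system of random variables by conditional distributions. *Theory Probab. Appl.* **15** 458–486.

DOBRUSHIN, R. L. and SHLOSMAN, S. B. (1987). Completely analytical interactions: Constructive description. *J. Statist. Phys.* **46** 983–1014.

DYER, M., SINCLAIR, A., VIGODA, E. and WEITZ, D. (2004). Mixing in time and space for lattice spin systems: A combinatorial view. *Random Structures Algorithms* **24** 461–479.

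EL ALAOUI, A. and MONTANARI, A. (2021). On the computational tractability of statistical estimation on amenable graphs. *Probab. Theory Related Fields* **181** 815–864.

FORT, G. and MOULINES, E. (2003). Convergence of the Monte Carlo expectation maximization for curved exponential families. *Ann. Statist.* **31** 1220–1259.

LAI, T. L. and LIM, J. (2015). Asymptotically efficient parameter estimation in hidden Markov spatio-temporal random fields. *Statist. Sinica* **25** 403–421.

MARTINELLI, F. and OLIVIERI, E. (1993). Some remarks on pathologies of renormalization-group transformations for the Ising model. *J. Statist. Phys.* **72** 1169–1177.

NIELSEN, S. F. (2000). The stochastic EM algorithm: Estimation and asymptotic results. *Bernoulli* **6** 457–489.

NISHIMORI, H. (1981). Internal energy, specific heat and correlation function of the bond-random Ising model. *Progr. Theoret. Phys.* **66** 1169–1181.

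REBESCHINI, P. and VAN HANDEL, R. (2015). Phase transitions in nonlinear filtering. *Electron. J. Probab.* **20** no. 7.

RYDÉN, T. (1994). Consistent and asymptotically normal parameter estimates for hidden Markov models. *Ann. Statist.* **22** 1884–1895.

SHERMAN, R., HO, Y. and DALAL, S. (1999). Conditions for convergence of Monte Carlo EM sequences with an application to product diffusion modeling. *Econom. J.* **2** 248–267.

WEI, G. and TANNER, M. (1990). A Monte Carlo implementation of the EM algorithm and the poor man's data augmentation algorithms. *J. Amer. Statist. Assoc.* **85** 699–704.

YOUNES, L. (1989). Parametric inference for imperfectly observed Gibbsian fields. *Probab. Theory Related Fields* **82** 625–645.
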